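\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Nbf}{\mathbf{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}

\begin{document}

\title{A Short Proof of the Inter-Layer Coding Bound for the Two-User Layered Packet Erasure Broadcast Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the memoryless Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF) and with the channel states known to all receivers. For two users and any number of layers, Li, Tuninetti and Devroye derived an achievable region by coding across users and layers. We give a short, self-contained proof of their theorem for every finite packet alphabet. The retransmissions owed at the end of a block are collected in one sequence, and hashes of it are sent in the next block. The analysis uses only a union bound and the weak law of large numbers. The same code attains their outer bound for two users, and hence the two-user capacity region. That outer bound is also proved directly, for any number of users.
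\end{abstract}

\section{Introduction}
\label{sec:intro}
The LPE-BC was introduced by Tse and Yates~\cite{TY} as an approximation of the fading Gaussian Broadcast Channel (BC). Its input is a stack of packets, of which each user receives an initial segment of random length. Without feedback its capacity region is known~\cite{TY}. Feedback does not help on a physically degraded BC~\cite{EG}, but on erasure channels it generally does, because a packet that reaches the wrong user becomes side information. The single-layer problem with COF was solved for two users in~\cite{GT} and for three in~\cite{Wang,GGT}.

Li, Tuninetti and Devroye~\cite{LTD} studied several layers with COF. They gave an outer bound and a series of two-user inner bounds, which ends with their main result, the inter-layer coding region~\cite[Thms.~5 and~8]{LTD}. Their proof sorts the layers by the time at which their uncoded packets run out. It then follows two backlog recursions through the resulting sub-phases, with random quantities replaced by their means.

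The closest other results concern two-user erasure channels with several inputs or with varying statistics. Wang and Han~\cite{WH} found the feedback capacity of the multiple-input erasure BC through a linear program over coding choices. For time-varying channels, Kuo and Wang~\cite{KW} reached capacity with seven coding operations, five virtual queues and a stabilizing scheduler. For channels with memory, Heindlmaier and Saeedi Bidokhti~\cite{HS} chose the operations at random and analyzed the network of queues by max-flow min-cut duality.

\paragraph*{Contributions}
We prove the main theorem of~\cite{LTD} without sub-phases, recursions, retransmission queues or flow problems. A change of variables places its region inside one with two inequalities per user. We achieve the larger region by hashing a single repair sequence that serves both users. For each user, the unknown entries and the received hashes are counted by the two differences of one pair of sets, and the sizes of these sets give the two inequalities. The larger region turns out to be the two-user capacity region.

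The contribution is this argument; its ingredients are known. Sending the sum of two new packets, and letting the feedback select the summand to be supplied later, is the premixing and reactive coding of~\cite{KW}, which builds on~\cite{WH}. Our region has the form found in~\cite[Thm.~1]{HS}, with layers in place of states, and~\cite{HS} also derives scheduling probabilities from the outer bound. In view of~\cite{WH,HS}, we claim no priority for the capacity formula. Resolving one block during the next is standard for BCs with feedback~\cite{SW}, and is suggested for parallel erasure channels in~\cite{Geng}. Mapping one sequence to random channel inputs, for users with different side information, is due to Tuncel~\cite{Tuncel}; joint source-channel coding is used with state feedback in~\cite{HYP}. No result of these papers is needed in our proofs.

\paragraph*{Paper Organization}
Section~\ref{sec:model} gives the model and the theorem to be proved. Section~\ref{sec:cap} contains the proofs, Section~\ref{sec:num} revisits the examples of~\cite{LTD}, and Section~\ref{sec:concl} concludes.

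\section{System Model and Known Results}
\label{sec:model}
There are $\Ksf$ users, $\Qsf$ layers and a finite packet alphabet $\Xc$ of size $d\geq2$, which we identify with the integers modulo $d$. Logarithms are to base $d$. In slot $i$ the input is $(X_{1,i},\ldots,X_{\Qsf,i})\in\Xc^{\Qsf}$, and $X_i^j$ denotes its first $j$ entries. User $k$ receives $X_i^{N_{k,i}}$. The states $\Nbf_i=(N_{1,i},\ldots,N_{\Ksf,i})\in[0:\Qsf]^{\Ksf}$ are i.i.d.\ over the slots and independent of the messages. The components of a state may be arbitrarily dependent.

In a code of length $n$, the messages $W_1,\ldots,W_{\Ksf}$ are independent and uniform, and $W_k$ takes $d^{nR_k}$ values. COF means that the input in slot $i$ is a function of the messages and $\Nbf^{i-1}$. As in~\cite{LTD}, each user decodes from its outputs and all the states $\Nbf^n$. The capacity region is the convex closure of the rate tuples for which the error probability can be made to vanish. We call its points achievable.

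For $\Ksf=2$, let $\bar u:=3-u$ and
\[
p_{u,q}:=\Pr[N_u\geq q],\quad m_q:=\Pr[\max(N_1,N_2)\geq q],
\]
so that $\mathbb{E}[N_u]=\sum_q p_{u,q}$. Layers with $m_q=0$ are never received and are discarded. We read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$. The main theorem of~\cite{LTD} is the following.

\begin{theorem}[{COF: inter-layer coding, from~\cite[Thms.~5 and~8]{LTD}}]
\label{thm:main}
Let $\Ksf=2$. For real numbers $k_{u,q}\geq0$, put
\begin{align*}
t_q&:=\frac{k_{1,q}+k_{2,q}}{m_q},\qquad \tau:=\max_{q\in[\Qsf]}t_q,\\
r_{u,q}&:=k_{u,q}\Big(1-\frac{p_{u,q}}{m_q}\Big),\\
r_u&:=\Big[\sum_{q\in[\Qsf]}\big(r_{u,q}-(\tau-t_q)p_{u,q}\big)\Big]^+.
\end{align*}
If $t>0$ satisfies
\begin{equation}
\tau+\max_{u\in[2]}\frac{r_u}{\mathbb{E}[N_u]}\leq t,
\label{eq:time}
\end{equation}
then the pair $R_u=\frac1t\sum_q k_{u,q}$, $u\in[2]$, is achievable.
\end{theorem}

\section{Capacity of the Two-User LPE-BC with COF}
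\label{sec:cap}

\paragraph*{Outer Bound}
The bound of~\cite[Thm.~3]{LTD} is deduced there from~\cite{EG} and~\cite{TY}. To keep this paper self-contained, we carry out the usual degraded-channel argument directly. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[COF: outer bound, any $\Ksf$]
\label{thm:outer}
For a permutation $\pi$ of $[\Ksf]$, let $M_k:=\max_{j\geq k}N_{\pi(j)}$. The capacity region lies in the set $\Pc_\pi$ of nonnegative tuples such that
\begin{equation}
R_{\pi(k)}\leq\sum_q\alpha_{k,q}\Pr[M_k\geq q],\quad k\in[\Ksf],
\label{eq:primal}
\end{equation}
for some $\alpha_{k,q}\geq0$ with $\sum_k\alpha_{k,q}\leq1$ for all $q$. Equivalently, for all $\omega\in\mathbb{R}_+^{\Ksf}$,
\begin{equation}
\sum_k\omega_kR_k\leq\sum_q\max_k\big(\omega_{\pi(k)}\Pr[M_k\geq q]\big).
\label{eq:dual}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Relabel the users so that $\pi$ is the identity. Define
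\begin{align*}
Z_{k,i}&:=(\Nbf_i,X_i^{M_{k,i}}),\\
U_{k,i}&:=(W_{k+1},\ldots,W_{\Ksf},Z_k^{i-1}),\\
\alpha_{k,q,i}&:=I(W_k;X_{q,i}\mid X_i^{q-1},U_{k,i}).
\end{align*}
The sequence $Z_k^n$ contains everything user $k$ observes, and $\Nbf_i$ is independent of $(W_k,U_{k,i},X_i^{\Qsf})$. By Fano's inequality, the independence of the messages and the chain rule,
\begin{align*}
nR_k-o(n)&\leq\sum_i I(W_k;Z_{k,i}\mid U_{k,i})\\
&=\sum_{i,j}\Pr[M_k=j]\,I(W_k;X_i^j\mid U_{k,i})\\
&=\sum_{i,q}\Pr[M_k\geq q]\,\alpha_{k,q,i}.
\end{align*}
Fix $q$ and $i$, and let $\eta_k:=H(X_{q,i}\mid X_i^{q-1},U_{k,i})$ and $\eta_0:=0$. For $k\geq2$, $U_{k-1,i}$ determines $(W_k,U_{k,i})$. Hence $\alpha_{k,q,i}\leq\eta_k-\eta_{k-1}$ for all $k$, and $\sum_k\alpha_{k,q,i}\leq\eta_{\Ksf}\leq1$. Averaging over $i$ and taking a convergent subsequence as $n\to\infty$ gives~\eqref{eq:primal}.

The set $\Pc_\pi$ is compact and convex, so it contains the capacity region. It is also closed downward in $\mathbb{R}_+^{\Ksf}$, so it is described there by its supporting half-spaces with normals $\omega\geq0$. Maximizing over $\alpha$ on each layer shows that these are~\eqref{eq:dual}.
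\end{IEEEproof}

\paragraph*{Inner Bounds}
From now on $\Ksf=2$. For $x=(x_{u,q})\in[0,1]^{2\times\Qsf}$, put
\[
F_u:=\sum_q m_q\,x_{u,q},\qquad G_u:=\sum_q p_{u,q}(1-x_{\bar u,q}).
\]
Let $\Rc$ be the set of nonnegative pairs for which some $x$ gives
\begin{equation}
R_u\leq\min(F_u,G_u),\quad u\in[2].
\label{eq:region}
\end{equation}
A \emph{cell} is a pair (slot, layer). It is \emph{heard} if at least one user receives it.

\begin{theorem}[COF: hashing one repair sequence]
\label{thm:inner}
For $\Ksf=2$, every pair in $\Rc$ is achievable.
\end{theorem}

\begin{IEEEproof}
Scale down each row of $x$ until $F_u=R_u$; this cannot decrease $G_1$ or $G_2$. Then replace $x$ by $\theta x$ and $R_u$ by $\theta^2R_u$, with $\theta<1$ close to $1$. As the capacity region is closed, we may thus assume that
\begin{equation}
R_u<F_u<G_u\quad\text{whenever }R_u>0.
\label{eq:slack}
\end{equation}
A user of rate zero has nothing to decode.

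\emph{Code.} Use $B+1$ blocks of $n$ slots. Independently for each cell and each user $u$, \emph{mark} the cell for $u$ with probability $x_{u,q}$, where $q$ is its layer. A cell with no mark is \emph{free}. For each cell $c$, also draw an independent, uniformly random function $h_c:\Xc^{n\Qsf}\to\Xc$. The marks and functions form the codebook, known to all.

In each block, user $u$ has a new stream of $\lceil nR_u\rceil$ message packets followed by zeros; in the last block the stream is all zeros. In each slot, the first packets of this stream that have not yet been placed in a heard cell are assigned to the cells marked for $u$, in increasing order of layer. Let $a_{u,c}$ be the packet assigned to $c$, with $a_{u,c}:=0$ if $c$ is not marked for $u$. Every cell that is not free carries $a_{1,c}+a_{2,c}$.

At the end of a block, the transmitter uses the feedback to form the \emph{repair sequence} $s\in\Xc^{n\Qsf}$, with one entry per cell:
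\begin{equation}
s_c:=\begin{cases}
a_{1,c}&\text{if user 2 received $c$},\\
a_{2,c}&\text{if only user 1 received $c$},\\
0&\text{if $c$ was not heard}.
\end{cases}
\label{eq:repair}
\end{equation}
Each free cell $c'$ of the next block carries $h_{c'}(s)$. The free cells of the first block carry $0$.

\emph{Decoding.} Fix a user $u$ with $R_u>0$ and one of the first $B$ blocks. Among the cells of this block, let
\begin{align*}
\Ac&:=\{c:\ c\text{ is heard and is marked for }u\},\\
\Cc&:=\{c:\ c\text{ is received by $u$ and is not marked for }\bar u\},
\end{align*}
and let $\Ac',\Cc'$ be the corresponding sets for the next block. The user knows these sets, and
\begin{equation}
\mathbb{E}|\Ac|=nF_u,\qquad\mathbb{E}|\Cc|=nG_u.
\label{eq:means}
\end{equation}

On a heard cell, user $u$ can compute either of $s_c$ and $a_{u,c}$ from the other. Indeed, \eqref{eq:repair} either selects $a_{u,c}$, or selects $a_{\bar u,c}$ on a cell that $u$ received. In the second case $u$ knows the sum $a_{1,c}+a_{2,c}$: it is $0$ if $c$ is free, and is the received packet otherwise.

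Now $a_{u,c}$ is zero on the heard cells outside $\Ac$, and is received uncoded on $\Ac\cap\Cc$. Since $s$ vanishes on unheard cells, user $u$ knows $s$ outside $\Ac\setminus\Cc$. This leaves $d^{|\Ac\setminus\Cc|}$ candidates for $s$. The free cells that $u$ receives in the next block are exactly those of $\Cc'\setminus\Ac'$. The user looks for the unique candidate that matches the hashes in these cells, and from it computes $a_{u,c}$ for all $c\in\Ac$. The heard cells of a slot form an initial segment of the layers, so these are, in order, the first $|\Ac|$ packets of its stream.

\emph{Error probability.} Condition on the messages, marks and states. They determine $s$, the candidates and the four sets, and they are independent of the hash functions. A false candidate therefore matches each hash independently with probability $1/d$. The conditional probability that some false candidate matches all of them is at most
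\begin{equation}
\min\big(1,\ d^{\,|\Ac\setminus\Cc|-|\Cc'\setminus\Ac'|}\big).
\label{eq:union}
\end{equation}
The pairs $(\Ac,\Cc)$ and $(\Ac',\Cc')$ have the same law up to a shift in time. By~\eqref{eq:means}, the exponent has mean
\[
\mathbb{E}|\Ac\setminus\Cc|-\mathbb{E}|\Cc\setminus\Ac|
=\mathbb{E}|\Ac|-\mathbb{E}|\Cc|=n(F_u-G_u).
\]
Each of these cardinalities is a sum of $n$ bounded i.i.d.\ terms, one per slot. By~\eqref{eq:slack} and the weak law of large numbers, the exponent tends to $-\infty$ in probability, so the expectation of~\eqref{eq:union} tends to $0$. Likewise, $|\Ac|\geq\lceil nR_u\rceil$ with probability tending to $1$.

Summing over the users and the $B$ blocks, the error probability averaged over codebooks vanishes as $n\to\infty$. It therefore vanishes along some sequence of fixed codebooks. The rates are at least $BR_u/(B+1)$, and $B$ is arbitrary.
\end{IEEEproof}

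The main theorem of~\cite{LTD} follows by substitution.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Set $x_{u,q}:=k_{u,q}/(t\,m_q)$. Then $x_{1,q}+x_{2,q}=t_q/t\leq1$ and $F_u=R_u$. By~\eqref{eq:time},
\[
\sum_q\big(r_{u,q}-(\tau-t_q)p_{u,q}\big)\leq(t-\tau)\sum_qp_{u,q}.
\]
The terms in $\tau$ cancel, and $r_{u,q}+t_qp_{u,q}=k_{u,q}+t\,p_{u,q}x_{\bar u,q}$. Dividing by $t$ gives $R_u\leq G_u$. Thus $(R_1,R_2)\in\Rc$, and Theorem~\ref{thm:inner} applies.
\end{IEEEproof}

The other inner bounds of~\cite{LTD} are covered as well. Theorems~6 and~7 there replace $r_u$ by $\sum_qr_{u,q}$ and by $\sum_q[r_{u,q}-(\tau-t_q)p_{u,q}]^+$, both of which are at least $r_u$. Theorem~4 there has $R_u=\sum_qR_{u,q}$ with $R_{u,q}/p_{u,q}+R_{\bar u,q}/m_q\leq1$ for all $u,q$, and then $x_{u,q}=R_{u,q}/m_q$ satisfies~\eqref{eq:region}.

The substitution above only produces points with $x_{1,q}+x_{2,q}\leq1$. Theorem~\ref{thm:inner} has no such restriction, and this closes the gap to the outer bound.

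\begin{theorem}[COF: two-user capacity]
\label{thm:cap}
For $\Ksf=2$, the capacity region equals $\Rc$. It also equals the set of nonnegative pairs that satisfy~\eqref{eq:dual} for both permutations and all $\omega\in\mathbb{R}_+^2$.
\end{theorem}

\begin{IEEEproof}
For $\pi=(u,\bar u)$, write $x_{u,q}:=\alpha_{1,q}$ in~\eqref{eq:primal}; nothing is lost by taking $\alpha_{2,q}=1-x_{u,q}$. Then~\eqref{eq:primal} reads $R_u\leq F_u$, $R_{\bar u}\leq G_{\bar u}$, which involves only row $u$ of $x$. Hence $\Pc_{(1,2)}\cap\Pc_{(2,1)}=\Rc$. Apply Theorems~\ref{thm:outer} and~\ref{thm:inner}.
\end{IEEEproof}

Note that if $d$ is a prime power, one may use field addition and take the $h_c$ to be uniformly random linear forms. A false candidate still matches with probability $1/d$. The proof is unchanged, the code is linear, and decoding is Gaussian elimination, even over GF(2).

\section{Numerical Evaluations}
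\label{sec:num}
Below, $p_u$, $m$ and $x_u$ are vectors indexed by the two layers.

\paragraph*{Example~1}
The first channel of~\cite{LTD} has $p_1=(\frac34,\frac14)$, $p_2=(\frac12,\frac12)$ and $m=(\frac78,\frac58)$. The choice $x_1=(\frac89,0)$, $x_2=(0,\frac89)$ gives $F_1=G_1=\frac79$ and $F_2=G_2=\frac59$. This recovers the optimal corner point found there. No cell is marked for both users.

\paragraph*{Example~2}
The channel in~\cite[Table~I]{LTD} has
\begin{gather*}
p_1=(0.6739,\,0.1783),\quad p_2=(0.7585,\,0.2163),\\
m=(0.9503,\,0.3326).
\end{gather*}
Its outer bound has a corner at about $(0.423,0.686)$, which the inner bounds evaluated in~\cite{LTD} do not reach. By Theorem~\ref{thm:cap} this corner is achievable. Explicitly, $x_1=(0.0952,1)$ and $x_2=(0.3722,1)$ give $F_1,G_1>0.423$ and $F_2,G_2>0.686$. Every cell of layer~2 is then marked for both users, and all hashes travel on layer~1.

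\section{Conclusions}
\label{sec:concl}
For the two-user LPE-BC with COF, one repair sequence per block serves both users and all layers. Comparing its unknown entries with the received hashes proves the inter-layer coding theorem of~\cite{LTD}, and shows that the outer bound of~\cite{LTD} is tight for two users. The rule~\eqref{eq:repair} is specific to two users, and we make no claim about tightness for three or more.

\begin{thebibliography}{99}
\bibitem{TY} D.~Tse and R.~Yates, ``Fading broadcast channels with state information at the receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{EG} A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~379--381, 1978.

\bibitem{GT} L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback -- capacity and algorithms,'' in \emph{Proc. Workshop on Network Coding, Theory and Applications}, 2009.

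\bibitem{Wang} C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~931--956, 2012.

\bibitem{GGT} M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback -- capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp.~5779--5804, 2013.

\bibitem{LTD} S.~Li, D.~Tuninetti, and N.~Devroye, ``On the capacity region of the layered packet erasure broadcast channel with feedback,'' arXiv:1901.01877, 2019.

\bibitem{WH} C.-C. Wang and J.~Han, ``The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, pp.~5597--5626, 2014.

\bibitem{KW} W.-C. Kuo and C.-C. Wang, ``Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation,'' arXiv:1410.1851, 2014.

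\bibitem{HS} M.~Heindlmaier and S.~Saeedi Bidokhti, ``Capacity regions of two-receiver broadcast erasure channels with feedback and memory,'' arXiv:1612.01487, 2016.

\bibitem{SW} O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{Geng} Q.~Geng, H.~T. Do, R.~Wu, M.~Yuan, Y.~Li, and W.~Ding, ``On the capacity region of broadcast packet erasure relay networks with feedback,'' in \emph{Proc. IEEE ICC}, 2019; arXiv:1312.1727.

\bibitem{Tuncel} E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{HYP} C.~He, S.~Yang, and P.~Piantanida, ``A novel transmission scheme for the $K$-user broadcast channel with delayed CSIT,'' arXiv:1705.05255, 2017.
\end{thebibliography}

\end{document}
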